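\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\Inf}{{\rm Inf}}
\newcommand{\RC}{{\rm RC}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\odd}{{\rm odd}}

\begin{document}
\title{Testing Classes of $k$-Juntas Reduces to $\tilde O(k^3)$ Variables for Every $\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a class of $k$-juntas that is closed under variable permutations and zero-one projections. Bshouty and Haddad proved that if it is exactly learnable with $Q(n)$ queries, then it is testable with $Q(O(k^2))+O(k\log^2k/\log\log k+1/\epsilon)$ queries. We replace exact learnability by a necessary and sufficient condition: the class is testable with $O(\psi+1/\epsilon)$ queries on any number of variables if and only if it is so testable on $O(k^3\log k)$ variables. The proof is a random embedding that keeps a constant fraction of the distance to the class and costs no queries.

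It follows that an approximate learner gives a tester with $O(Q(O(k^2),\Omega(\epsilon))+1/\epsilon)$ queries, with no additive term in $k$. For classes with minimum influence $\mu$, we reduce their overhead $k/\mu$ to $(k+1/\mu)\log^2k$. Finally, testing $s$-term DNF needs $\Omega(\sqrt s/\epsilon)$ queries for all small $\epsilon$, so this class has no tester with $O(\psi(s)+1/\epsilon)$ queries.
\end{abstract}

\section{Introduction}
Property testing, which began with~\cite{BLR,RS}, asks how few values of a function must be read to tell whether it has a given form. A {\it tester} for a class $C$ has black-box access to $f:\{0,1\}^n\to\{0,1\}$. With probability at least $2/3$, it must accept if $f\in C$ and reject if $f$ is {\it $\epsilon$-far} from $C$, that is, if $f$ disagrees with each member of $C$ on at least an $\epsilon$ fraction of the inputs.

Bshouty and Haddad~\cite{BH} study classes testable with $O(\psi+1/\epsilon)$ queries, where $\psi$ depends on the parameters of the class but not on $n$. Call a class {\it closed} if it is closed under permuting variables and under fixing a variable to $0$ or $1$. Let $\mu(C)$ be the least influence of a relevant variable of a member of $C$. Their two general theorems say that a closed class $C\subseteq k$-\textsc{Junta} that is exactly learnable with $Q(n)$ queries is testable within each of the bounds
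\begin{align}
&Q(O(k^2))+O\left(\frac{k\log^2k}{\log\log k}+\frac1\epsilon\right),\label{old1}\\
&Q(k)+O\left(\frac{k}{\mu(C)}+\frac{k\log^2k}{\log\log k}+\frac1\epsilon\right).\label{old2}
\end{align}
Exact learnability is far from necessary. For example, terms of size at most $k$ need $\Omega(2^k)$ queries to be learned exactly, yet are testable with $\tilde O(k/\epsilon)$ queries~\cite{CGM}.

Our goal is to find the right condition. Write $C[m]$ for the members of $C$ over $x_1,\ldots,x_m$. Throughout, $c$ is a sufficiently large absolute constant.

\begin{theorem}\label{main}
For all $n,k,\epsilon$ there are $m=O(k(k+\log(1/\epsilon))^2\log k)$ and a random map $\Phi:\{0,1\}^m\to\{0,1\}^n$, which can be drawn and evaluated in polynomial time, such that for every closed $C\subseteq k$-\textsc{Junta} and every $f$:
\begin{enumerate}
\item If $f\in C$, then $f\circ\Phi\in C[m]$ with probability at least $0.99$.
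\item If $f$ is $\epsilon$-far from $C$, then $f\circ\Phi$ is $(\epsilon/10^5)$-far from $C[m]$ with probability at least $0.97$.
\end{enumerate}
\end{theorem}
A query to $f\circ\Phi$ is one query to $f$. So a tester for $C[m]$ with distance $\epsilon/10^5$ becomes a tester for $C$ with the same number of queries and of adaptive rounds.

\begin{corollary}\label{iff}
Let $C\subseteq k$-\textsc{Junta} be closed and let $m^*=\lceil ck^3\log k\rceil$. If $C[m^*]$ is testable with $T(\epsilon)$ queries, then $C$ is testable with $T(\epsilon/c)+O(1/\epsilon)$ queries. In particular, $C$ is testable with $O(\psi+1/\epsilon)$ queries if and only if $C[m^*]$ is.
\end{corollary}

The next two theorems strengthen (\ref{old1}) and (\ref{old2}).

\begin{theorem}\label{learn}
Let $C\subseteq k$-\textsc{Junta} be closed. If $C[100k^2]$ is learnable to error $\epsilon/c$ under the uniform distribution with $Q$ queries, then $C$ is testable with
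$$Q+O\left(\min\{Q,k\log k\}+\frac1\epsilon\right)=O\left(Q+\frac1\epsilon\right)$$
queries. If the learner is proper and runs in polynomial time, then there is a polynomial-time tester with $Q+O(k\log k+1/\epsilon)$ queries.
\end{theorem}

\begin{theorem}\label{mu}
Let $C\subseteq k$-\textsc{Junta} be closed and let $\mu=\mu(C)$. If $C[k]$ is testable with $T(\epsilon)$ queries, then $C$ is testable with
$$T(\epsilon/c)+O\left(\min\left\{\Big(k+\frac1\mu\Big)\log^2k,\ \frac k\mu+k\log k\right\}+\frac1\epsilon\right)$$
queries. The reduction runs in time polynomial in $n$ and the number of queries.
\end{theorem}
An exact learner gives $T(\epsilon)=Q(k)+O(1/\epsilon)$, so Theorem~\ref{mu} contains (\ref{old2}). We also prove two lower bounds for classes that are not juntas.

\begin{theorem}\label{lower}
For $n$ large enough in terms of $s$ and $\epsilon$:
\begin{enumerate}
\item If $s\ge1800$ and $\epsilon\le(2s)^{-6}$, then testing $s$-term DNF needs $\Omega(\sqrt s/\epsilon)$ queries.
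\item For infinitely many $s$ there is $\epsilon\le s^{-2.15}$ at which testing $s$-sparse polynomials over $F_2$ needs $(1/\epsilon)^{1+\Omega(1)}$ queries.
\end{enumerate}
\end{theorem}
Figure~\ref{table} compares the upper bounds with those of~\cite{BH}.

\begin{figure}[h]
\centering\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
&{\bf \cite{BH}}&{\bf This Paper}\\\hline\hline
Learner needed on $O(k^2)$ variables&exact&error $\epsilon/c$\\\hline
Additive term for that learner&$\frac{k\log^2k}{\log\log k}$&$\min\{Q,k\log k\}$\\\hline
Additive term on $k$ variables&$\frac k\mu+\frac{k\log^2k}{\log\log k}$&$(k+\frac1\mu)\log^2k$\\\hline
$\psi$ for $k$-juntas of $F_2$-degree $d$&$\tilde O(k2^d)$&$\tilde O(k+2^d)$\\\hline
$s$-sparse polynomials: $O(1/\epsilon)$ at $\epsilon=s^{-\beta}$&$\beta>8.422$&$\beta\ge7.46$\\\hline
\end{tabular}
\caption{Consequences of Theorem~\ref{main}. The fourth row is an instance of the third.}\label{table}
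\end{figure}

\subsection*{Motivation}
First, Corollary~\ref{iff} is tight for every class, up to constant factors and the $O(1/\epsilon)$ term. The best $\psi$ is determined by the class on $\tilde O(k^3)$ variables.

Second, the number of variables must be $k^{1+\Omega(1)}$ if only constant factors are to be lost. Consider parities of at most $k$ variables and their negations. On $m$ variables they are learned from $O(k\log(em/k))$ random examples, which is $o(k\log k)$ for $m=k^{1+o(1)}$. For large $n$, testing them needs $\Omega(k\log k+1/\epsilon)$ queries~\cite{Saglam,BLin}. This class also attains the bound of Theorem~\ref{learn}. We do not determine the best exponent of $k$ in Corollary~\ref{iff}.

Third, the introduction of~\cite{BH} states that $s$-term DNF admits no lower bound $\Omega(\phi(s)/\epsilon)$ with $\phi$ unbounded. Theorem~\ref{lower} shows that this remark is incorrect. The junta size in the reduction from DNF grows with $1/\epsilon$. The bounds (\ref{old1}) and (\ref{old2}) are not affected.

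\subsection{Previous Technique}
Junta testers partition the variables at random and look for influential blocks~\cite{FKRSS,Blais,BWY}. Testers for subclasses then read the hidden relevant variable of each block on every sample~\cite{DLMORSW,CGM,B20}, which costs a factor of about $k$ per sample. Bshouty and Haddad~\cite{BH} draw the samples from a random subspace, so that only a basis has to be read. They still need a witness for every influential block. Finding the witnesses is where exact learning, or the term $k/\mu$, or the accuracy $\epsilon/k$ enters their bounds.

\subsection{Our Technique}
The map $\Phi$ uses no witnesses. It sends the variables to $O(k)$ random groups and then to random blocks inside each group. A few extra blocks balance each group, so that typical inputs are mapped to uniform points without negating any relevant variable.

The hard case is a function far from every $O(k)$-junta. We certify this by one bounded function $\psi_a$ for each group $a$, an average of squared martingale differences. The averaging comes from the minimax theorem and the greedy argument of Edmonds~\cite{Edmonds}. Most $\psi_a$ keep half of their mean on the image of $\Phi$. This rules out all $k$-juntas at once, with no union bound. Random identification of variables, with signs, is used for low-degree polynomials in~\cite{BSS,ABPSS}. The idea of proving its sampling property by hypercontractivity is from~\cite{ABPSS}.

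After the embedding, variables can be located by binary search~\cite{BHL}. For Theorem~\ref{learn} we hash, learn and locate, as~\cite{B22} does for exact learning of polynomials. A packing bound charges the searches to the learner. For Theorem~\ref{mu} we use a branching search that reaches each variable at a rate given by its influence, for all variables simultaneously. Its tree resembles that of~\cite{KM}, but no weights are estimated. A related problem, estimating the maximum influence, is studied in~\cite{BDK}.

\section{Definitions and Preliminary Results}
We assume $k\ge2$ and $\epsilon\le1/2$, and $\log$ has base $2$. Testing $C$ means testing $C[n]$ for every $n$. Let $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. Adding dummy variables does not change the distance to a closed class, since they can be fixed to their best values. A {\it proper} learner always outputs a member of the class. Algorithms in the hypotheses of our theorems are taken to fail with probability at most $0.01$.

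Let $\RC(f)$ be the set of relevant coordinates of $f$. The string $x_V\circ y$ agrees with $x$ on $V$ and with $y$ elsewhere. The {\it influence} of $B$ is $\Inf_f(B)=2\Pr_{x,y}[f(x)\ne f(y_B\circ x)]$. Thus $\Inf_f(i)$ is the probability that flipping $x_i$ changes $f$, and $\mu(C)\ge2^{-k}$ for $C\subseteq k$-\textsc{Junta}. Influence is monotone and subadditive~\cite{FKRSS}. Given $f(x)\ne f(y)$, binary search finds a relevant coordinate on which $x$ and $y$ differ, with $\lceil\log n\rceil$ queries.

By Hoeffding's bound, a sum of at most $b$ uniform signs exceeds $u$ in absolute value with probability at most $2e^{-u^2/2b}$. We also use two known results.

\begin{lemma}[Hypercontractivity, see \cite{OD}]\label{hyper}
For $\psi:\{\pm1\}^n\to\mathbb R$ and $0\le\rho\le1$, we have $\sum_S\rho^{|S|}\hat\psi(S)^2\le\|\psi\|_{1+\rho}^2$.
\end{lemma}

\begin{lemma}[\cite{GGR}]\label{ggr}
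If $C[n]$ is properly learnable to error $\epsilon/2$ with $Q$ queries and success probability $2/3$, then it is testable with $O(Q+1/\epsilon)$ queries, with polynomial overhead in time.
\end{lemma}

\section{Variable Reducibility}
In this section we prove Theorem~\ref{main}. Bits and function values are written as $\pm1$. Put
\begin{gather*}
\eta=\epsilon/1000,\qquad r=2^{18}k,\qquad \ell=200r+\lceil10^5\ln(32r/\eta)\rceil,\\
t=8\ell\lceil\ln(10^5r)\rceil,\qquad b=t\ell,\qquad m=rb.
\end{gather*}
Fix a map $\Gamma:\{\pm1\}^b\to\{\pm1\}^{b+t}$ with three properties: $\Gamma(z)$ begins with $z$; $\Gamma(-z)=-\Gamma(z)$; and the entries of $\Gamma(z)$ sum to $0$ whenever $|\sum_jz_j|\le t$. Since $b$ and $t$ are even, we can append $t$ suitable signs when $z_1=1$ and extend by the second property.

Write $y\in\{\pm1\}^m$ as $(y^1,\ldots,y^r)$ with $y^a\in\{\pm1\}^b$. For each $i\in[n]$, draw a {\it group} $g(i)\in[r]$ and a {\it block} $j(i)\in[b+t]$, uniformly and independently. Define
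$$\Phi(y)_i=\Gamma(y^{g(i)})_{j(i)}.$$
Call $y$ {\it good} if $|\sum_jy^a_j|\le t$ for every $a$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $|K|\le r$, then with probability at least $0.99$ the functions $\Phi(y)_i$, $i\in K$, are distinct variables of $y$.
\item A uniform $y$ is good with probability at least $1-2\cdot10^{-5}$, even conditioned on the values of at most $2r$ coordinates.
\item For fixed $g$ and fixed good $y$, the point $\Phi(y)$ is uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
Some $i\in K$ has $j(i)>b$ with probability at most $r/\ell$. Two elements of $K$ share a group and a block with probability at most $r/(2b)$. This gives item 1. As $2r\le t/2$, the failure probability in item 2 is at most $2re^{-t^2/8b}\le2\cdot10^{-5}$. In item 3, each coordinate is an independent uniform entry of a balanced string.\qed
\end{proof}

\begin{lemma}\label{sample}
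Fix $g$, and fix $\psi:\{\pm1\}^n\to[0,1]$ with mean $w\ge\eta/(32r)$. With probability at least $0.999$ over the blocks, $\E_y[\psi(\Phi(y))]\ge w/2$.
\end{lemma}
\begin{proof}
Let $Z=\E_y[1_{y\text{ good}}\,\psi(\Phi(y))]$. By Lemma~\ref{basic}, $\E Z\ge(1-2\cdot10^{-5})w$.

For $y,z\in\{\pm1\}^m$, let $U$ be the least positive integer with $|\langle y^a,z^a\rangle|\le Ut$ for all $a$. Suppose $y$ and $z$ are good. The pairs $(\Phi(y)_i,\Phi(z)_i)$ are independent and have uniform marginals. The correlation of the $i$th pair is $\rho_{g(i)}$, where $\rho_a=\langle\Gamma(y^a),\Gamma(z^a)\rangle/(b+t)$. Let $\rho=\max_a|\rho_a|$, so that $\rho\le2U/\ell$. By Lemma~\ref{hyper},
$$\E[\psi(\Phi(y))\psi(\Phi(z))]=\sum_S\hat\psi(S)^2\prod_{i\in S}\rho_{g(i)}\le w^{2/(1+\rho)}\le w^{2-2\rho}.$$
Since $\ln(1/w)\le10^{-5}\ell$, this is at most $w^2\exp(4\cdot10^{-5}U)$.

For independent uniform $y,z$ and an integer $u\ge1$, we have $\Pr[U>u]\le2re^{-u^2t^2/2b}\le10^{-5u}$. Hence $\E Z^2\le(1+10^{-4})w^2$ and $\Var Z\le1.4\cdot10^{-4}w^2$. Chebyshev's bound gives $\Pr[Z<w/2]\le10^{-3}$.\qed
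\end{proof}

We next build the functions to which Lemma~\ref{sample} is applied. Fix $g$. Let $N_a$ be the operator on functions of $x$ that negates all the variables of group $a$. For an ordering $\pi$ of $[r]$, put
$$\Delta_{\pi,a}=\frac{1-N_a}2\prod_{a'\text{ before }a}\frac{1+N_{a'}}2.$$
Let $\odd(S)$ be the set of groups containing an odd number of elements of $S$. Then $\Delta_{\pi,a}$ is the orthogonal projection onto the characters $S$ for which $a$ is the first element of $\odd(S)$. It does not increase the supremum norm.

\begin{lemma}\label{cert}
Suppose $\sum_{S\not\subseteq K}\hat f(S)^2\ge\eta$ whenever $|K|\le r$. With probability at least $0.989$ over $g$, there are $v_1,\ldots,v_r\ge0$ and a distribution on orderings such that
$$\frac\eta4\le\sum_av_a\le\eta,\qquad\sum_av_a^2\le\frac{200\eta^2}r,\qquad\E_\pi\|\Delta_{\pi,a}f\|_2^2\ge v_a\ \text{ for all }a.$$
\end{lemma}
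\begin{proof}
Choose weights $p(S,i)\ge0$, for $i\in S$, of maximum total subject to
$$\sum_ip(S,i)\le\hat f(S)^2,\qquad\sum_Sp(S,i)\le\eta/r.$$
The total is at least $\eta$. Otherwise, the set $K$ of coordinates with a tight constraint has $|K|<r$. By maximality the constraint of every $S\not\subseteq K$ is tight, and the total is at least $\eta$ after all. Scale the total down to $\eta$, and let $P=p/\eta$. This distribution on pairs $(S,i)$ does not depend on $g$, and gives each $i$ probability at most $1/r$. Define
$$v_a=\eta\,P[g(i)=a\text{ and }a\in\odd(S)].$$
Two independent pairs have $g(i)=g(i')$ with probability at most $2/r$. So $\E_g\sum_av_a^2\le2\eta^2/r$, and the second conclusion fails with probability at most $0.01$.

Let $\chi_{S,i}$ be $1$ if $g(i)\in\odd(S)$ and $-1$ otherwise, and let $Y=\E_P[\chi_{S,i}]$. Then $\sum_av_a=\eta(1+Y)/2$. With $\theta=1-2/r$, we have $\E_g\chi_{S,i}=\theta^{|S|-1}\ge0$.

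Take two pairs with $i\ne i'$ and condition on $g(i)\ne g(i')$. Any other coordinate contributes to $\E[\chi_{S,i}\chi_{S',i'}]$ a factor $\theta$ if it lies in exactly one of $S,S'$, and a factor $1-4/r\in[0,\theta^2]$ if it lies in both. The conditional expectation is thus at most $\theta^{|S|+|S'|-4}$. So the covariance is at most $\theta^{-2}-1+1/r\le6/r$. Since $i=i'$ has probability at most $1/r$, we get $\Var Y\le7/r$ and $\Pr[Y<-1/2]\le28/r<0.001$. This gives the first conclusion.

For the third, let $d_{\pi,a}=\|\Delta_{\pi,a}f\|_2^2-v_a$. For every initial segment $A$ of $\pi$,
$$\sum_{a\in A}\|\Delta_{\pi,a}f\|_2^2=\sum_{S:\,\odd(S)\cap A\ne\emptyset}\hat f(S)^2\ge\sum_{a\in A}v_a.$$
Given $c_1,\ldots,c_r\ge0$, order the groups by decreasing $c_a$. Summation by parts gives $\sum_ac_ad_{\pi,a}\ge0$. By the minimax theorem, some distribution on orderings has $\E_\pi d_{\pi,a}\ge0$ for all $a$.\qed
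\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Let $F=f\circ\Phi$.

\noindent{\bf Completeness}: Apply item 1 of Lemma~\ref{basic} to $\RC(f)$. With probability at least $0.99$, $F$ is $f$ with its variables renamed.

\noindent{\bf Soundness}: Let $f$ be $\epsilon$-far from $C$.

\noindent{\bf Case I.} Some $K$ with $|K|\le r$ has $\sum_{S\not\subseteq K}\hat f(S)^2<\eta$. Let $f_0$ be the sign of $\E[f\mid x_K]$ and let $F_0=f_0\circ\Phi$. Then $\dist(f,f_0)\le\|f-\E[f\mid x_K]\|_2^2<\eta$. By Lemma~\ref{basic} and Markov's bound, with probability at least $0.98$, $F_0$ is $f_0$ with its variables renamed and
$$\Pr_y[y\text{ good},\ F(y)\ne F_0(y)]\le100\eta.$$
Let $G\in C[m]$. Then $\dist(F_0,G)\ge\epsilon-\eta$, and the event $F_0(y)\ne G(y)$ depends on at most $2r$ coordinates. By item 2 of Lemma~\ref{basic}, at least half of this event is good. Hence $\dist(F,G)\ge(\epsilon-\eta)/2-100\eta\ge\epsilon/4$.

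\noindent{\bf Case II.} There is no such $K$. Fix $g$ for which Lemma~\ref{cert} holds, and put
$$\psi_a=\E_\pi[(\Delta_{\pi,a}f)^2],\qquad X_a=\E_y[\psi_a(\Phi(y))].$$
The function $\psi_a$ takes values in $[0,1]$, has mean at least $v_a$, and does not depend on the blocks. Call $a$ {\it light} if $v_a<\eta/(32r)$. Call it {\it lost} if it is not light and $X_a<v_a/2$. The light groups have total $v$-weight at most $\eta/32$. By Lemma~\ref{sample} and Markov's bound, the lost groups have total weight at most $\eta/16$, except with probability $0.016$. Assume this.

Define $N_a$ and $\Delta_{\pi,a}$ on functions of $y$ in the same way, by negating $y^a$. As $\Gamma$ is odd, negating $y^a$ negates exactly group $a$ of $\Phi(y)$. Therefore $\Delta_{\pi,a}F=(\Delta_{\pi,a}f)\circ\Phi$ and $X_a=\E_\pi\|\Delta_{\pi,a}F\|_2^2$.

Let $G$ be any Boolean $k$-junta, and let $J$ be the set of $a$ such that $G$ depends on $y^a$. By Cauchy--Schwarz, $\sum_{a\in J}v_a\le\eta\sqrt{200k/r}\le\eta/32$. For $a\notin J$ we have $\Delta_{\pi,a}G=0$. For fixed $\pi$ the projections are mutually orthogonal, so
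$$4\,\dist(F,G)=\|F-G\|_2^2\ge\sum_{a\notin J}X_a\ge\frac\eta2\left(\frac14-\frac1{32}-\frac1{16}-\frac1{32}\right)=\frac\eta{16}.$$
Thus, with probability at least $0.97$, $F$ is $(\epsilon/64000)$-far from every $k$-junta.\qed
\end{proof}

\section{Relevant Coordinates Verifiers}
In this section we find relevant coordinates explicitly, at a cost that depends on $\log n$. Theorem~\ref{main} will remove that dependence.

\subsection{From an Approximate Learner}
Let $C\subseteq k$-\textsc{Junta} be closed and let $m_0=100k^2$.

\begin{lemma}\label{pack}
If $C[m_0]$ is learnable to error $\delta$ with $Q$ queries, then every $f\in C[m_0]$ is within distance $4\delta$ of a function of at most $4Q/\log k$ variables.
\end{lemma}
\begin{proof}
Suppose $f$ is within $\gamma$ of a function of the coordinates $K$. Let $q$ be the least number of variables of a function within $\gamma+2\delta$ of $f$. We claim that if $q\ge1$, then
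\begin{equation}\label{packing}
2^Q\ge q!\,(k/|K|)^q.
\end{equation}
Let $f_\sigma$ be $f$ with its variables permuted by $\sigma$. Fix coins on which the learner succeeds for a $0.99$ fraction of all $\sigma$. It now has at most $2^Q$ outputs. If one output is correct for both $f_\sigma$ and $f_\tau$, then $f_\sigma$ is within $\gamma+2\delta$ of a function of $\tau(K)$. Fixing the variables irrelevant to $f_\sigma$ to their best values shows $|\tau(K)\cap\RC(f_\sigma)|\ge q$. For fixed $\tau$, this holds for at most a $\binom{|K|}q(100k)^{-q}$ fraction of all $\sigma$. The claim follows.

Take $\gamma=0$ and $K=\RC(f)$, and call the resulting number $q_1$. If $q_1\ge\sqrt k$, then $2^Q\ge q_1!\ge k^{q_1/4}$, and we are done. Otherwise take $\gamma=2\delta$ and $|K|=q_1<\sqrt k$. Then (\ref{packing}) gives $2^Q\ge k^{q/2}$.\qed
\end{proof}

\begin{lemma}\label{locate}
Let $\delta=\epsilon/10^9$, and suppose $C[m_0]$ is properly learnable to error $\delta$ with $Q$ queries. Let $\kappa=\min\{k,4Q/\log k\}$. Then $C[n]$ is testable with $Q+O(\kappa\log n+1/\epsilon)$ queries and failure probability at most $0.1$. With $k$ in place of $\kappa$, the tester runs in polynomial time if the learner does.
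\end{lemma}
\begin{proof}
The tester works as follows.
\begin{enumerate}
\item Draw $h:[n]\to[m_0]$ uniformly. Run the learner on $f'(y)=f(y_{h(1)},\ldots,y_{h(n)})$, obtaining $G\in C[m_0]$.
\item Find $J$ with $|J|\le\kappa$ such that $G$ is within $5\delta$ of a function of $J$. Reject if there is none. In the polynomial-time version take $J=[m_0]$ instead.
\item Draw a uniform $u$. Put $f''(y)=f'(y_J\circ u)$, $G''(y)=G(y_J\circ u)$ and $V=\emptyset$.
\item Estimate $p(V)=\Pr_{y,z}[G''(y)\ne G''(y_V\circ z)]$ to within $400\delta$, once for each value of $V$, with failure probability $1/(100(k+1))$. If the estimate is at most $800\delta$, go to step 6.
\item Draw $y,z$ conditioned on $G''(y)\ne G''(y_V\circ z)$, and query $f''$ at both points. If the answers differ, binary search between the corresponding inputs of $f$ gives a relevant coordinate $i$ with $h(i)\in J\setminus V$. Add $h(i)$ to $V$ and set $\tau_{h(i)}=i$. In either case return to step 4. Reject if $|V|>\kappa$ or if this step is needed more than $200\kappa$ times.
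\item Draw a uniform $v$. Obtain $H$ from $G''(y_V\circ v)$ by substituting $x_{\tau_j}$ for $y_j$, $j\in V$. Accept if and only if $H$ agrees with $f$ on $\lceil5/\epsilon\rceil$ uniform points.
\end{enumerate}

\noindent{\bf Completeness}: Let $f\in C$. With probability at least $0.98$, $h$ is injective on $\RC(f)$ and $\dist(f',G)\le\delta$. Then $J$ exists by Lemma~\ref{pack}. Also $f'$ is within $6\delta$ of a function of $J$, so $\E_u\dist(f',f'')\le12\delta$. By Markov's bound, except with probability $0.02$,
$$\dist(f',f'')\le1200\delta,\qquad\dist(f'',G'')\le100\delta.$$
All the estimates are correct except with probability $0.01$. While they are, step 5 runs only when $p(V)>400\delta$. Before conditioning, both of its points are uniform. So it finds a new coordinate with probability at least $1-200\delta/p(V)\ge1/2$. This can happen at most $\kappa$ times, so the limit of $200\kappa$ is exceeded with probability at most $0.01$.

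In step 6 we have $p(V)\le1200\delta$. Except with probability $0.01$ over $v$, it follows that $\dist(f,H)\le(1200+100+120000)\delta<\epsilon/1000$. The last check then fails with probability below $0.01$.

\noindent{\bf Soundness}: The $\tau_j$ are distinct, so $H\in C[n]$ for every input. An $\epsilon$-far function passes the last check with probability at most $e^{-5}$.

\noindent{\bf Query Complexity}: Steps 1, 5 and 6 make $Q$, $O(\kappa\log n)$ and $O(1/\epsilon)$ queries. The estimates and the conditional draws use only $G$. The draws are made by rejection sampling, with a polynomial cutoff that adds $0.01$ to the failure probability.\qed
\end{proof}

\subsection{From the Minimum Influence}
Let $L=\lceil\log n\rceil$. In Algorithm~\ref{split}, $f(z)$ is already known, and sets are halved by a fixed rule. The algorithm reports only relevant coordinates.

\begin{algorithm}
\caption{Split$(z,B)$}\label{split}
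\begin{algorithmic}[1]
\STATE Obtain $z'$ from $z$ by redrawing the coordinates in $B$ uniformly. Query $f(z')$.
\STATE {\bf if} $f(z')=f(z)$ {\bf then} return.
\STATE {\bf if} $B=\{i\}$ {\bf then} report $i$ and return.
\STATE For each of the two halves $B'$ of $B$, call Split$(z,B')$ and Split$(z',B')$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{branch}
Let $\emptyset\ne W\subseteq[n]$ and let $z$ be uniform. Counting the query $f(z)$, Split$(z,W)$ makes at most $2+2L\sum_{i\in W}\Inf_f(i)$ queries in expectation. It reports each $i\in W$ with probability at least $\Inf_f(i)/(4L+2)$.
\end{lemma}
\begin{proof}
For $B$ in the halving tree of $W$, let $\lambda_B(z)$ be the expected number of calls Split$(z,B)$. Let $q_B(z)$ be the probability that such a call {\it succeeds}, meaning $f(z')\ne f(z)$. Write $z\sim_Bz'$ if $z,z'$ agree outside $B$ and $f(z)\ne f(z')$. We show by induction that
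\begin{equation}\label{inv}
\lambda_B(z)+\lambda_B(z')=2^{1-n}\quad\text{whenever }z\sim_Bz'.
\end{equation}
At the root, $\lambda_W=2^{-n}$. If (\ref{inv}) holds for $B$ and $B'$ is a half of $B$, then
$$\lambda_{B'}(z)=\sum_{z'\sim_Bz}2^{-|B|}(\lambda_B(z)+\lambda_B(z'))=2^{1-n}q_B(z).$$
If $z\sim_{B'}z'$, redrawing $B$ gives the same distribution from both points, and each outcome differs in value from exactly one of them. So $q_B(z)+q_B(z')=1$, which proves (\ref{inv}) for $B'$. We also obtain $\lambda_B\le2^{1-n}$ for all $B$.

Summing (\ref{inv}) over pairs shows that the expected number of successful calls at $B$ is $\E_zq_B(z)=\Inf_f(B)/2$. A success at an internal node creates four calls, and each coordinate lies in at most $L$ internal nodes. Subadditivity gives the query bound.

Let $X$ count the reports of $i$, so $\E X=\Inf_f(i)/2$. Let $W=B_0\supset\cdots\supset B_d=\{i\}$ be the path to $i$. Let $\varphi_e(z)$ be the expected number of reports of $i$ from one call Split$(z,B_e)$. The computation above, with $B_e$ as the root, gives $\E_z\varphi_e(z)=\E X$. Applied to restrictions of $f$, it shows that $\varphi_e$ has mean at most $1/2$ on every subcube whose free coordinates include $B_e$.

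Two distinct reports have a last common call, and its subcalls are independent given $z'$. With $z'$ obtained from $z$ by redrawing $B_e$,
$$\E[X(X-1)]\le2\sum_{e<d}\sum_z\lambda_{B_e}(z)\,\varphi_{e+1}(z)\,\E_{z'}[\varphi_{e+1}(z')]\le2L\,\E X.$$
Hence $\Pr[X>0]\ge(\E X)^2/\E X^2\ge\E X/(2L+1)$ when $\E X>0$.\qed
\end{proof}

\begin{lemma}\label{all}
Let $f$ be a $k$-junta whose relevant variables have influence at least $\mu$. Then $\RC(f)$ can be found with probability at least $0.98$ using $O((k+1/\mu)\log^2n)$ queries, and also using $O(k/\mu+k\log n)$ queries.
\end{lemma}
\begin{proof}
Run Split $R=\lceil(4L+2)\ln(100k)/\mu\rceil$ times, each time from a fresh point, with $W$ the set of coordinates not yet reported. By Lemma~\ref{branch}, each relevant coordinate is missed with probability at most $1/(100k)$.

Condition on the past, and let $N$ be the expected number of new coordinates in the next run. By the two parts of Lemma~\ref{branch}, this run has expected cost at most $2+2L(4L+2)N$. At most $k$ coordinates are ever found, so the expected total is at most $2R+2L(4L+2)k$. Stop at $100$ times this number.

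The second bound is from~\cite{BH}. Compare a uniform point with the point obtained by redrawing all coordinates not yet found, and use binary search if the values differ. While a relevant coordinate is missing, this succeeds with probability at least $\mu/2$, so $O(k/\mu)$ trials suffice.\qed
\end{proof}

\section{Results}
We combine the previous two sections. The number $m$ of Theorem~\ref{main} satisfies
\begin{equation}\label{ranges}
m=O(k^3\log k)\ \text{ if }\epsilon\ge8^{-k},\qquad 2^k\log^2m=O(1/\epsilon)\ \text{ if }\epsilon<8^{-k}.
\end{equation}

\subsection{The General Results}
\begin{proof}[of Theorem~\ref{learn}]
If the learner is not proper, replace its output by a nearest member of $C[m_0]$. This at most doubles the error and uses no queries. Apply Lemma~\ref{locate} to $f\circ\Phi$ with distance $\epsilon/10^5$. By (\ref{ranges}), $\kappa\log m=O(\kappa\log k+1/\epsilon)$. Finally, $\kappa\log k=\min\{k\log k,4Q\}$, or $k\log k$ in the polynomial-time version.\qed
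\end{proof}

\begin{proof}[of Theorem~\ref{mu}]
Let $F=f\circ\Phi$ and $\epsilon'=\epsilon/10^5$. Run the cheaper algorithm of Lemma~\ref{all} on $F$, within its query bound, to obtain a set $V$. Reject if $|V|>k$. Put $H(y)=F(y_V\circ0)$, and reject if $H$ and $F$ differ on one of $\lceil10/\epsilon'\rceil$ uniform points. Otherwise regard $H$ as a function of $k$ variables, and run the tester for $C[k]$ with distance $\epsilon'/2$.

If $F\in C$, then $H=F$ with probability at least $0.98$. If $F$ is $\epsilon'$-far from $C$, then $H$ is $(\epsilon'/2)$-far from $F$ or from $C$, and we reject with probability at least $0.99$. The query bound follows from (\ref{ranges}) and $1/\mu\le2^k$.\qed
\end{proof}

\begin{proof}[of Corollary~\ref{iff}]
If $\epsilon\ge8^{-k}$, then $m\le m^*$. Apply Theorem~\ref{main} and add dummy variables. If $\epsilon<8^{-k}$, apply Theorem~\ref{mu} to the tester that reads all $2^k$ values. This uses $O(2^k\log^2k+1/\epsilon)=O(1/\epsilon)$ queries. Conversely, a tester for $C$ is in particular a tester for $C[m^*]$.\qed
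\end{proof}

\subsection{Testing Polynomials}
For $k$-juntas of degree at most $d$ over $F_2$, we have $\mu\ge2^{1-d}$, since a nonzero derivative has degree below $d$. Degree at most $d$ is testable with $O(2^d+1/\epsilon)$ queries~\cite{BKSSZ}. Theorem~\ref{mu} therefore gives a tester with $O((k+2^d)\log^2k+1/\epsilon)$ queries.

For sparse polynomials, let $H_2$ be the binary entropy and put
$$\gamma(\beta)=\min_{0<\xi\le1}\left[\frac{\xi+1}{\beta+1}+\Big(1+\frac1\xi\Big)H_2\Big(\frac1{(1+1/\xi)(\beta+1)}\Big)\right].$$
\begin{corollary}
Let $\epsilon=s^{-\beta}$ for a constant $\beta>1$. Then $s$-sparse polynomials are testable in polynomial time with $(s/\epsilon)^{\gamma(\beta)+o(1)}+\tilde O(s)+O(1/\epsilon)$ queries. This is $O(1/\epsilon)$ for $\beta\ge7.46$.
\end{corollary}
The bound of~\cite{BH} has $\tilde O(s^2)/\epsilon$ in place of $s/\epsilon$.
\begin{proof}
The variable reduction of~\cite{BH} says that, at the cost of halving $\epsilon$ and $O(1/\epsilon)$ more queries, it suffices to test the $s$-sparse polynomials that are $K$-juntas, for $K=\lceil cs^2\log s\log(s/\epsilon)\rceil$. By Theorem~\ref{main} we may take $n$ polynomial in $s$.

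Bshouty~\cite{B22} properly learns $s$-sparse polynomials to error $\epsilon$ in polynomial time, with probability $2/3$, using $(s/\epsilon)^{\gamma(\beta)+o(1)}+O(s\log(1/\epsilon)\log n)$ queries. The hypothesis has degree $O(\log(s/\epsilon))$, so it is a $K$-junta. Constant factors in $\epsilon$ affect only the $o(1)$. Now apply Lemma~\ref{ggr}.

Taking $\xi=0.8$ and $z=2.25(\beta+1)$ gives $(\beta+1)\gamma(\beta)\le1.8+zH_2(1/z)$. The right side is below $7.455$ at $\beta=7.46$. From there on, its derivative $2.25\log(z/(z-1))$ is below $1$.\qed
\end{proof}

\section{Lower Bounds}
We prove Theorem~\ref{lower}. Take $B\ge3600$ disjoint blocks of $D$ variables and a set $P\subseteq\{0,1\}^D$. Make each block {\it active} independently with probability $\theta$, and give each active block $i$ a uniform $w_i\in P$. Let $t_i$ be the term stating that block $i$ equals $w_i$, with $t_i=0$ for inactive blocks. A single hidden term of this kind gives the learning lower bound in~\cite{B22}.

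Let $\theta_\pm=1/2\pm6/\sqrt B$. By Chebyshev's bound, with probability at least $0.99$ the number of active blocks is at most $B/2$ under $\theta_-$, and at least $B/2+\sqrt B$ under $\theta_+$.

\begin{lemma}\label{hard}
Suppose a query $x$ returns $(t_1(x),\ldots,t_B(x))$. Distinguishing $\theta_-$ from $\theta_+$ with advantage $0.3$ needs $\Omega(|P|)$ queries.
\end{lemma}
\begin{proof}
Consider a deterministic algorithm with $q\le|P|/4$ queries. Given the history, the blocks are independent. The next answer in a block is determined unless all its answers so far were $0$ and it is queried at a new point of $P$. In that case, after $j$ distinct points of $P$, the answer is $1$ with probability $p_\theta=\theta/(|P|-\theta j)$.

Here $p_{\theta_\pm}=\Theta(1/|P|)$, $p_{\theta_\pm}\le1/2$, and $|p_{\theta_+}-p_{\theta_-}|=O(1/(\sqrt B|P|))$. The KL divergence between coins of biases $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$, which is $O(1/(B|P|))$ here. By the chain rule, the transcripts have divergence $O(q/|P|)$. Pinsker's inequality completes the proof.\qed
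\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
In both parts we define $f$ from the $t_i$ so that it is in the class when at most $B/2$ blocks are active. We show that it is $\sqrt B\,2^{-D-1}$-far from the class when $B'\ge B/2+\sqrt B$ blocks are active. Lemma~\ref{hard} then gives the bound $\Omega(|P|)$.

\noindent{\bf DNF}: Let $B=2s$, $P=\{0,1\}^D$ and $f=\bigvee_it_i$. Take the largest $D$ with $\sqrt B\,2^{-D-1}\ge\epsilon$. Then $|P|\ge\sqrt B/(4\epsilon)\ge B^6$.

Suppose an $s$-term DNF $h$ is closer than $\sqrt B\,2^{-D-1}$ to $f$. Each term $M$ of $h$ then has $2^{-|M|}\le\Pr[h=1]\le2B2^{-D}\le2B^{-5}$. All blocks but at most one contain at most half of the variables of $M$. For those blocks, $\Pr[M\wedge t_i]\le2^{-D-|M|/2}\le2B^{-5/2}2^{-D}$. Hence
$$\Pr[h\wedge f]\le s(1+2B^{-3/2})2^{-D}\le(s+1)2^{-D}.$$
But $\Pr[f=1]\ge B'2^{-D}-B^24^{-D}\ge(B'-1)2^{-D}$. So $\dist(f,h)\ge(\sqrt B-2)2^{-D}$, a contradiction.

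\noindent{\bf Polynomials}: For a large integer $u$, let $B=2^{3u}$, $D=109u$ and $s=2^{50u-1}$. Let $P$ consist of the strings with $47u$ zeros, and let $f=\bigoplus_it_i$. Each active $t_i$ has $2^{47u}=2s/B$ monomials. Put $\epsilon=\sqrt B\,2^{-D-1}=2^{-107.5u-1}\le s^{-2.15}$. Since $109H_2(47/109)>107.506$, we have $|P|\ge(1/\epsilon)^{1+\Omega(1)}$.

Let $h$ be $s$-sparse. For an active block $i$, let $O_i$ and $Z_i$ be the positions of the ones and zeros of $w_i$. Set $O_i$ to ones and all other blocks to a uniform $y$. Let $e_i$ be the probability that $f$ and $h$ become the same function of $Z_i$. For this to happen, at least $2^{47u}-1$ monomials of $h$ must meet $Z_i$ and survive $y$. A monomial that meets $j$ of the sets $Z_i$ survives with probability at most $2^{1-j}$ for each of them, and $j2^{1-j}\le1$. Thus
$$\sum_ie_i\le\frac s{2^{47u}-1}\le\frac B2+1.$$
Let $A_i$ be the event that $x$ is all ones on $O_i$ and on no other $O_{i'}$. These events are disjoint, and $\Pr[A_i,\ f\ne h]\ge2^{-D}(1-e_i-B2^{-62u})$. Summing over the active blocks gives $\dist(f,h)\ge(\sqrt B-2)2^{-D}\ge\epsilon$.\qed
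\end{proof}

\end{document}
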